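\documentclass[a4paper,12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Nr}{\mathit{Nr}}

\title{Rule discovery in Algebraic Machine Learning: A short proof by maximal terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Algebraic Machine Learning represents a task by the atoms of a semilattice. Its rule-discovery theorem, due to Martin-Maroto, Abderrahaman, M\'endez and de Polavieja, compares the freest model of a set of rules with the freest model of their consequences, with the rules themselves withheld. The non-redundant atoms of the second model are non-redundant atoms of the first, up to at most one exception per rule. Here, we give a short proof of all four parts of this theorem directly from the definitions. Non-redundant atoms are the complements of the maximal terms that are not above a given constant, so the theorem reduces to comparing the maximal members of two nested families of sets. The argument also improves the bound on the exceptions, and shows that there are none when the two sides of each rule share no constant.
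\end{abstract}

\section*{Introduction}

In Algebraic Machine Learning (AML), data are written as inequalities in a semilattice, and learning selects atoms from the freest model of those inequalities \cite{Maroto,AML}. The claim that this process recovers the rules behind the data rests on the \emph{causal theorem}, the first theorem of Supplementary Section 2.1 of \cite{AML}.

The proof in \cite{AML} is the only one we know of; later work refers back to the earlier papers for the theory \cite{Mendez}. That proof adds an atom to a model and asks whether the model changes. It invokes four preliminary theorems: one on removing redundant atoms, one on decomposing atoms over a freer model, and two on pinning duples. These rely in turn on the theory of unions of atoms and on the uniqueness of atomizations, and the existence of atomizations is obtained from the Full Crossing algorithm \cite{Finite}.

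We replace this development with a single description of the non-redundant atoms, which we prove in a few lines. The idea behind the description is classical. In a finite closure system, the meet-irreducible closed sets are the closed sets that are maximal for omitting some element. Mannila and R\"aih\"a used this fact for database dependencies \cite{MR}, and the same sets appear as the characteristic models of Horn theories \cite{KKS}; see \cite{Wild} for a survey and \cite[Lemma 2.3]{Babin} for a recent statement. Pinning terms come from AML, and counting the exceptional atoms by their pinning duples is the idea of \cite{AML}. Our contribution is to observe that the definition of redundancy gives the description by maximal sets at once, without closed sets or irreducibility, and that the whole causal theorem then follows by fixing one constant.

\section*{Results}

We describe the argument here. The definitions and complete proofs are in the Supplementary Information, and they use none of the results cited above.

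\subsection*{Non-redundant atoms as maximal terms}

Terms and atoms can both be regarded as subsets of the set $C$ of constants. For a model $M$ and a constant $c$, let $D_c(M)$ consist of the terms $T$ with $c \not\leq T$ in $M$, together with the empty set. A set belongs to $D_c(M)$ exactly when it avoids some atom that contains $c$. The maximal members of $D_c(M)$ are therefore the complements of the minimal atoms that contain $c$. As $c$ varies, these are the non-redundant atoms (\textbf{Supplementary Section \ref{sec:atomized}, Theorem \ref{thm:maximal}}).

\subsection*{Freest models of the rules and of their consequences}

Take a consistent set of rules $P$, and write $Q$ for the consequences of $P$ that are not in $P$. Let $M$ and $N$ be the freest models of their positive parts, $P^+$ and $Q^+$. An inequality that holds in $N$ also holds in $M$, and one that holds only in $M$ must be a withheld rule. Thus $D_c(M) \subseteq D_c(N)$, and each term $T$ in the difference gives a rule $c \leq T$.

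A maximal member of the larger family is either maximal in the smaller one or lies in the difference. A maximal member of the smaller family is either maximal in the larger one or lies below a member of the difference. These two observations give the causal theorem (\textbf{Supplementary Section \ref{sec:rules}, Theorem \ref{thm:causal}}).

For an illustration, take $C=\{a,b,c\}$ and let $P$ consist of the four inequalities $t \leq a \odot b$ in which $t$ contains $c$. Every other positive consequence of $P$ holds in all semilattices. The families of $a$ and of $b$ are the same in both models and give the atoms $\{a\}$ and $\{b\}$. The families of $c$ differ in one term (\textbf{Table \ref{table:example}}).

\begin{table}[hbt!]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Model & $D_c$ & Maximal members & Atoms \\
\hline
$M$ (rules) & $\emptyset,\{a\},\{b\}$ & $\{a\},\{b\}$ & $\{b,c\},\{a,c\}$ \\
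\hline
$N$ (consequences) & $\emptyset,\{a\},\{b\},\{a,b\}$ & $\{a,b\}$ & $\{c\}$ \\
\hline
\end{tabular}
\caption{\textbf{Two nested families and their atoms}. The extra term $\{a,b\}$ comes from the withheld rule $c \leq a \odot b$. Its complement is the only exceptional atom of $N$.}
\label{table:example}
\end{table}

\subsection*{Size of the exceptional atoms}

Let $\Pi$ be the set of non-redundant atoms of $N$ that are not non-redundant atoms of $M$. The causal theorem gives $|\Pi| \leq |P^+|$, and it is remarked in \cite{AML} that these atoms tend to be wide. Counting the equivalent ways of writing a rule gives
\begin{equation}
\label{eq:weighted}
\sum_{\pi \in \Pi} 2^{|C \setminus \pi|} \leq |P^+|,
\end{equation}
with equality in the example above. In particular, an exceptional atom misses at most $\log_2 |P^+|$ constants. If the two sides of each rule are disjoint, the two models coincide (\textbf{Supplementary Section \ref{sec:rules}, Theorem \ref{thm:additional}}).

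\section*{Discussion}

The causal theorem depends on very little of the theory of atomized semilattices. Once the non-redundant atoms are described through the order of the model, two models can be compared without moving atoms between them, forming unions of atoms, or running a crossing algorithm. The same description gives a short proof that Full Crossing computes the freest model (\textbf{Supplementary Section \ref{sec:crossing}, Theorem \ref{thm:crossing}}).

The printed statement in \cite{AML} leaves implicit two conditions that its proof uses: the rules are consistent, and the duple in its third part is the one supplied by its second part. We state both, and show by examples that the statement is false without them. Like the original, our theorem concerns the limit in which all of $Q$ is observed. It does not address the rate of learning from a sample.

\newpage

\noindent
The Supplementary Information has three sections. \textbf{Supplementary Section \ref{sec:atomized}} gives the definitions and describes the non-redundant atoms. \textbf{Supplementary Section \ref{sec:rules}} proves the causal theorem and some refinements. \textbf{Supplementary Section \ref{sec:crossing}} treats Full Crossing. The proof of the causal theorem consists of Theorems \ref{thm:maximal} and \ref{thm:causal} alone.

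\section{Atomized Semilattices} \label{sec:atomized}

\subsection{Definitions}

Throughout, $C$ is a finite non-empty set of constants. ``Maximal'' and ``minimal'' refer to inclusion.

\begin{definition}
A \textbf{model} is a semilattice generated by the constants, with operation $\odot$ and order $a \leq b \Leftrightarrow a \odot b = b$. A \textbf{term} is a non-empty subset of $C$, and stands for the $\odot$-sum of its members. We write $c$ for the term $\{c\}$. In any model, $a \subseteq b$ implies $a \leq b$, and $a \leq b$ holds exactly when $c \leq b$ for all $c \in a$.
\end{definition}

\begin{definition}
A \textbf{duple} is a pair of terms $r=(r_L,r_R)$. Its \textbf{signed} forms are the statements $r^+\colon r_L \leq r_R$ and $r^-\colon r_L \not\leq r_R$. A set $P$ of signed duples is \textbf{consistent} if it has a model, and its \textbf{consequences} are the signed duples true in all its models. Its positive part is written $P^+$. The \textbf{freest model} $F_C(P^+)$ is the semilattice with generators $C$ and relations $P^+$, so a positive duple holds in it exactly when it is a consequence of $P^+$.
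\end{definition}

\begin{definition} \label{def:atomization}
An \textbf{atom} is a non-empty subset $\phi$ of $C$. It \textbf{discriminates} $r$ if it meets $r_L$ and does not meet $r_R$. A set $A$ of atoms is an \textbf{atomization} of $M$ if its atoms cover $C$ and, for every duple $r$, we have $M \models r^-$ exactly when some atom of $A$ discriminates $r$.
\end{definition}

This is the notion of \cite{AML} written with sets. Its axioms AS1 and AS5 identify an atom with its upper constant segment, and AS4 says that $\phi < t$ exactly when $\phi$ meets $t$. AS6 and AS3 are our two conditions, and AS2 only declares that no term lies below an atom.

\begin{definition} \label{def:redundant}
An atom $\phi \in A$ is \textbf{redundant} if every $c \in \phi$ belongs to some $\psi \in A$ with $\psi \subsetneq \phi$.
\end{definition}

\begin{definition}
For an atom $\phi$, put $T_\phi = C \setminus \phi$. When $\phi \neq C$ this is the \textbf{pinning term} of $\phi$, and the duples $(c,T_\phi)$ with $c \in \phi$ are its \textbf{pinning duples}.
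\end{definition}

\subsection{Description of the non-redundant atoms}

For a model $M$ and a constant $c$, put
\begin{align*}
D_c(M) &= \{\emptyset\} \cup \{T : T \text{ is a term and } M \models c \not\leq T\},\\
\Nr(M) &= \{\phi : T_\phi \text{ is maximal in } D_c(M) \text{ for some } c \in C\}.
\end{align*}
No member of $D_c(M)$ contains $c$, so its complement is an atom that contains $c$. The next theorem recovers Theorems 10, 13 and 19 of \cite{Finite}.

\begin{theorem} \label{thm:maximal}
Let $M$ be a model.
\begin{enumerate}[label=\roman*), leftmargin=1cm]
\item In any atomization $A$ of $M$, the set of non-redundant atoms is $\Nr(M)$.
\item If $T_\phi \neq \emptyset$ is maximal in $D_c(M)$, then $\phi$ is the only atom of $A$ that discriminates $(c,T_\phi)$.
\item $\Nr(M)$ is an atomization of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Definition \ref{def:atomization},
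\begin{equation}
\label{eq:family}
T \in D_c(M) \quad\Leftrightarrow\quad T \subseteq T_\psi \text{ for some } \psi \in A \text{ with } c \in \psi.
\end{equation}
So the maximal members of $D_c(M)$ are the complements of the minimal members of $\{\psi \in A : c \in \psi\}$. By Definition \ref{def:redundant}, an atom is non-redundant exactly when it is minimal in this family for some $c$.

(ii) An atom $\psi \in A$ discriminates $(c,T_\phi)$ exactly when $c \in \psi \subseteq \phi$. By the minimality just shown, this means $\psi=\phi$.

(iii) Each member of $D_c(M)$ extends to a maximal one. Extending $\emptyset$ for each $c$ shows that $\Nr(M)$ covers $C$. If $M \models a \not\leq b$, then $b \in D_c(M)$ for some $c \in a$, and extending $b$ gives an atom that discriminates $(a,b)$. If $M \models a \leq b$ and $b \subseteq T_\phi$ with $\phi \in \Nr(M)$, then $T_\phi \cup a$ and $T_\phi$ are equal in $M$. Maximality gives $a \subseteq T_\phi$, so $\phi$ does not discriminate $(a,b)$.
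\end{proof}

Thus $\Nr(M)$ is the unique atomization of $M$ without redundant atoms.

\section{Recovering rules from their consequences} \label{sec:rules}

\subsection{The causal theorem}

\begin{theorem} \label{thm:causal}
Let $P$ be a consistent set of signed duples, and let $Q$ be the set of its consequences that are not in $P$. Put
\[
M=F_C(P^+), \quad N=F_C(Q^+), \quad \Pi=\Nr(N)\setminus \Nr(M), \quad \Omega=\Nr(M)\setminus \Nr(N).
\]
\begin{enumerate}[label=\roman*), leftmargin=1cm]
\item $|\Pi| \leq |P^+|$.
\item Each $\pi \in \Pi$ has a pinning duple $s$ with $s^+ \in P^+$ that is discriminated only by $\pi$, in any atomization of $N$.
\item For these $\pi$ and $s$, every duple $r$ discriminated by $\pi$ has $r_R \subseteq s_R$.
\item For each $\omega \in \Omega$ there are $c \in \omega$ and a rule $(c \leq T) \in P^+$ with $T_\omega \subsetneq T$. Hence the pinning duple $c \leq T_\omega$, which is defined whenever $\omega \neq C$, implies a rule of $P^+$.
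\end{enumerate}
\end{theorem}

\begin{proof}
By consistency, each negative duple of $P$ holds in some model of $P^+$, and hence in $M$. So $M$ satisfies $P$, and therefore $Q$, and every positive duple true in $N$ is true in $M$. A positive duple true in $M$ is a consequence of $P$, so it belongs to $P^+ \cup Q^+$. If it fails in $N$, it belongs to $P^+$. Thus, for every constant $c$,
\begin{equation}
\label{eq:nested}
D_c(M) \subseteq D_c(N), \qquad T \in D_c(N)\setminus D_c(M) \;\Rightarrow\; (c \leq T) \in P^+ .
\end{equation}

(i)--(iii) Let $\pi \in \Pi$, and choose $c$ with $T_\pi$ maximal in $D_c(N)$. If $T_\pi$ belonged to the smaller family $D_c(M)$, it would be maximal there too, contrary to $\pi \notin \Nr(M)$. Hence $T_\pi \neq \emptyset$, and $s=(c,T_\pi)$ satisfies $s^+ \in P^+$ by \eqref{eq:nested}. Theorem \ref{thm:maximal} (ii) now gives (ii). Different atoms give different right-hand sides $s_R=T_\pi$, which proves (i). If $\pi$ discriminates $r$, then $r_R \subseteq T_\pi$, which proves (iii).

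(iv) Let $\omega \in \Omega$, and choose $c$ with $T_\omega$ maximal in $D_c(M)$; then $c \in \omega$. The set $T_\omega$ belongs to $D_c(N)$ and is not maximal there, so $T_\omega \subsetneq T$ for some $T \in D_c(N)$. Maximality gives $T \notin D_c(M)$, so $(c \leq T) \in P^+$ by \eqref{eq:nested}.
\end{proof}
\bigskip

The four parts are numbered as in \cite{AML}. The next two examples concern the conditions that are implicit there.
\bigskip

\noindent\textbf{Example.} Consistency is needed. The original proof uses it when it takes $F_C(P^+)$ to satisfy $Q^+$. For $C=\{b,c\}$ and $P=\{b \not\leq b\}$, every positive duple is in $Q^+$. Then $\Nr(N)=\{C\}$ and $\Nr(M)=\{\{b\},\{c\}\}$, so $|\Pi|=1$ although $P^+$ is empty.
\bigskip

\noindent\textbf{Example.} In (iii), $s$ is a pinning duple, as it is in the original proof. The wording in \cite{AML} could also be read as allowing any duple of $P^+$ that only $\pi$ discriminates, but that version is false. Take $C=\{b,c,d\}$, and let $P$ consist of all positive duples except $d \leq b$. Then $M$ has one element and $Q=\{d \leq b\}$. In any atomization of $N$, an atom that avoids $b$ also avoids $d$. So $\pi=\{c\}$ is the only atom that discriminates the rule $c \leq b$. However, $\pi$ also discriminates $(c,d)$, and $\{d\} \not\subseteq \{b\}$. Theorem \ref{thm:additional} (iii) gives a version that does hold for arbitrary $s$. In this example $\Omega=\{C\}$, so the case $\omega=C$ of (iv) can occur.

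\subsection{Additional results}

\begin{theorem} \label{thm:additional}
In the setting of Theorem \ref{thm:causal}:
\begin{enumerate}[label=\roman*), leftmargin=1cm]
\item Equation \eqref{eq:weighted} holds. In particular, $|\Pi| \leq |P^+|/2$.
\item If the two sides of each duple of $P^+$ are disjoint, then $M=N$, and so $\Pi=\Omega=\emptyset$.
\item Let $s$ be any duple, and suppose that in every atomization of $N$ the only atom that discriminates $s$ is $\pi$. Then $N \models r_R \leq s_R$ for every duple $r$ discriminated by $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\pi \in \Pi$, let $(c,T_\pi)$ be the duple of Theorem \ref{thm:causal} (ii). For each $S \subseteq T_\pi$, the statement $\{c\} \cup S \leq T_\pi$ is equivalent to $c \leq T_\pi$. It is therefore a consequence of $P$ that fails in $N$, so it belongs to $P^+$. Since $c \notin T_\pi$, different pairs $(\pi,S)$ give different duples. This proves \eqref{eq:weighted}, and each summand is at least $2$ because $T_\pi \neq \emptyset$.

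(ii) A rule $a \leq b$ is equivalent to $a \cup b \leq b$. The sides of the latter meet, so it is not in $P^+$ and must be in $Q^+$. Hence $Q^+$ implies $P^+$. Conversely, $P^+$ implies $Q^+$ because $M \models Q^+$.

(iii) Put $T=\{d \in C : N \models d \leq s_R\}$. We have $s_R \subseteq T$ and $s_L \not\subseteq T$, so $C \setminus T$ is an atom that discriminates $s$. If $N \models a \leq b$ and $b \subseteq T$, then $a \subseteq T$. Therefore adding $C \setminus T$ to an atomization of $N$ gives another atomization of $N$. By uniqueness $T=T_\pi$, and this set contains $r_R$.
\end{proof}

One may prefer to admit in $P$ and $Q$ only duples with a single constant on the left. Theorem \ref{thm:causal} and its proof are unchanged under this restriction, since \eqref{eq:nested} involves no other duples. Parts (i) and (ii) of Theorem \ref{thm:additional} use arbitrary left-hand sides, as the definition of a duple in \cite{AML} allows. The exceptional atoms listed in the vertical-bar example of \cite{AML} arise under the restriction. Without it, part (ii) shows that the example has none.

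\section{Full Crossing} \label{sec:crossing}

The causal theorem describes freest models, and Full Crossing computes them \cite[Theorem 16]{Finite}. Although we have not needed this fact, it also follows quickly from Theorem \ref{thm:maximal}. A related technique for closure systems updates the meet-irreducible sets one implication at a time \cite{Wild95}.

\begin{theorem} \label{thm:crossing}
Let $A$ atomize $M$, and let $R$ consist of the positive duples true in $M$ together with $a \leq b$. Let $H$ be the set of atoms of $A$ that discriminate $(a,b)$, and $B$ the set of atoms of $A$ that meet $b$. Then
\[
A'=(A \setminus H) \cup \{\lambda \cup \rho : \lambda \in H,\ \rho \in B\}
\]
atomizes $K=F_C(R)$.
\end{theorem}

\begin{proof}
A union of atoms discriminates a duple only if one of its parts does, and the new atoms all meet $b$. Hence an atom $\psi \in A'$ discriminates no duple of $R$. Send the constants of $\psi$ to $1$ and the others to $0$, with $\odot=\max$. The positive duples that fail in the resulting model are exactly those that $\psi$ discriminates. It is thus a model of $R$, so $\psi$ discriminates no consequence of $R$.

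Now let $\phi \in \Nr(K)$. For each $c \in \phi$ we have $T_\phi \in D_c(K) \subseteq D_c(M)$, so \eqref{eq:family} gives $\lambda_c \in A$ with $c \in \lambda_c \subseteq \phi$. If $\lambda_c \notin H$, then $\lambda_c \in A'$. If $\lambda_c \in H$, then $\phi$ meets $a$. Since $K \models a \leq b$, the atom $\phi$ then contains some $e \in b$, and $\lambda_c \cup \lambda_e \in A'$. Thus $\phi$ is a union of atoms of $A'$. Since $\Nr(K)$ atomizes $K$, the atoms of $A'$ cover $C$ and discriminate every duple that is negative in $K$.
\end{proof}

\end{document}
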